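# A Polynomial-Time Approximation Scheme for the Robust Complex Fractional Program of Scalar $H^\infty$ Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the robust complex fractional program in which a stable scalar rational function $f$ is approximated by a stable rational function of degree at most $n$, and the uncertain parameter is a frequency on the unit circle. This is optimal $H^\infty$ model reduction, whose exact solution is NP-hard. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that returns a stable function of degree at most $n$ whose worst-case error is at most $1+\varepsilon$ times the global optimum. The input consists of $n$ and the Gaussian rational coefficients of $f$. No stability margin or duality assumption is needed, and the result also holds when data and approximants are real. The algorithm rests on new robust optimality conditions that are necessary and, up to the factor $1+\varepsilon$, sufficient.

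**Keywords** Complex fractional programming · Robust optimality conditions · Model reduction · Approximation scheme · Carleson measure

**Mathematics Subject Classification** 90C32 · 90C17 · 41A20 · 93B11 · 68W25

## 1 Introduction

Optimization in complex space goes back to Levinson [15] for linear objectives and to Swarup and Sharma [19] for fractional ones. Lai and Huang [14] studied minimax complex fractional programs in which numerator and denominator share a parameter. Chen et al. [5] interpreted such parameters as uncertain data and derived robust necessary conditions. They proposed sufficient conditions and algorithms as the next step. Over the reals, minimax linear fractional programs with positive denominators are quasiconvex and can be solved globally [6]. A complex denominator has a phase rather than a sign, and for the modulus of a complex ratio this convexity is lost.

A central program of this kind is the minimization of $\max_{|\omega|=1}|f(\omega)-p(\omega)/q(\omega)|$ over stable $p/q$ of degree at most $n$. It is known as rational Chebyshev approximation on the disc, and as $H^\infty$ model reduction. Its solutions need not be unique [12]. Ruttan [18] gave a sufficient condition for global optimality, which holds exactly when a Lagrangian dual has no gap [20,21]. The analogous Hankel-norm problem is solved exactly [1,9], but the resulting $H^\infty$ bound involves a sum of discarded singular values. The best published polynomial-time guarantee that we know of is due to Megretski [16], and it deteriorates as $n$ grows. The exact scalar problem was recently shown to be NP-hard [22].

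We prove that this problem has a polynomial-time approximation scheme. For each fixed $\varepsilon>0$ and every stable scalar rational $f$ with Gaussian rational coefficients, a solution of degree at most $n$ within the factor $1+\varepsilon$ of the global optimum can be computed in time polynomial in the binary input length (Theorem 5.2). The exponent of the polynomial depends on $\varepsilon$.

There are three obstacles. First, $f$ may be exponentially larger than the optimal error. We remove this scale with an inner matrix function that is standard in interpolation theory [3]. Second, local rounding errors accumulate in the uniform norm. We confine them to a contour of the kind introduced by Carleson [4], and show that they can then be cancelled without adding a pole. This step uses Earl's device of moving zeros [7]. Third, a search over local data must pass only logarithmically many bits between subproblems. Our construction draws on multipole expansions [10], geometric dynamic programming [2] and the short separators of the hyperbolic plane [13].

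Section 2 states the problem and collects the analytic tools. Section 3 reformulates it in bounded variables. Section 4 proves the optimality conditions, and Section 5 turns them into the algorithm.

## 2 Preliminaries

Let $\mathbb D$ be the open unit disc, $\mathbb T$ its boundary, and $D(x,\rho)$ the closed disc with centre $x$ and radius $\rho$. For functions, $\|\cdot\|$ is the supremum norm on $\mathbb T$; for measures, it is the total variation. If $\deg q=m$, put $q^\sharp(z)=z^m\overline{q(1/\bar z)}$. The sum of the principal parts of $F$ in $\mathbb D$ is $P_-F$. The constants in $\lesssim$, $\approx$ and $O(\cdot)$ are absolute unless a subscript shows a dependence.

A rational function is *stable* if all its poles on the Riemann sphere lie in $\mathbb D$. Let $f=f_1/f_0$ be stable of degree $N$, in lowest terms, with coefficients in $\mathbb Q[i]$. For $0\le n<N$ we consider
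$$E_n(f)=\inf_{p,q}\ \max_{\omega\in\mathbb T}\frac{|f(\omega)q(\omega)-p(\omega)|}{|q(\omega)|}\quad\text{subject to } \deg p\le\deg q\le n,\ \ q(\omega)\ne0\ \ \forall\,|\omega|\ge1. \tag{RCFP}$$
If $f$ has real coefficients, $E_n^{\mathbb R}(f)$ is the infimum over real $p,q$. Continuous-time systems reduce to (RCFP) by a Möbius map. "Polynomial" refers to the binary input length, with the accuracy fixed.

**Lemma 2.1** *Let $F$ be rational of degree at most $m\ge1$, with $\|F\|\le1$.*

(a) $\|P_-F\|\le2m$.

(b) *If $x\in\mathbb T$, $0<d\le1$ and all poles of $F$ have distance at least $d$ from $x$, then $|F(z)-F(x)|\lesssim m|z-x|/d$ for $|z-x|\le cd/m$, where $c>0$ is absolute.*

*Proof* (a) The Hankel matrix of $P_-F$ has norm at most $1$ and rank at most $m$. Its diagonal and first superdiagonal contain all Laurent coefficients of $P_-F$, and each has $\ell^1$ norm at most the trace norm.

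(b) In $\mathbb D$ we have $|F|\le1/|B|$, where $B$ is the Blaschke product of the interior poles. Near $x$ each factor has modulus $1-O(|z-x|/d)$. The exterior is treated by reflection. So $|F|\le2$ on $D(x,2cd/m)$, and Cauchy's estimate applies. □

**Lemma 2.2** [8, Ch. VIII, Theorem 6.1, transferred to the disc] *For every harmonic $u$ on $\mathbb D$ with $|u|\le2$ and every $\eta>0$, there is a smooth $\phi$ with $|u-\phi|\le\eta$ and $\iint_{\mathbb D\cap D(x,\rho)}|\nabla\phi|=O_\eta(\rho)$ for all $x\in\mathbb T$, $\rho>0$.*

The next lemma is what allows us to keep the degree fixed.

**Lemma 2.3** *Let $q$ have degree $m$ and all zeros in $\mathbb D$. Put $B=q/q^\sharp$ and $\mathcal P=\{p/q:\deg p\le m\}$. Let $\Lambda$ be a finite sequence in $\{z\in\mathbb D:|B(z)|\le1/2\}$ with $\sum_{\lambda\in\Lambda\cap D(x,\rho)}(1-|\lambda|)\le A\rho$ for all $x\in\mathbb T$, $\rho>0$. If $|c_\lambda|\le1$, then, in the norm $\|\cdot\|$,*
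$$\operatorname{dist}\Big(\sum_{\lambda}c_\lambda\frac{1-|\lambda|^2}{z-\lambda},\ \mathcal P\Big)=O_A(1).$$

*Proof* Put $\varphi_a(z)=(z-a)/(1-\bar az)$, and use the hyperbolic distance $\operatorname{artanh}|\varphi_a(z)|$. The hypothesis gives $\sum_\lambda(1-|\varphi_\lambda(z)|^2)\lesssim A$ in $\mathbb D$. Hence $\Lambda$ splits into $O_A(1)$ sequences with mutual distances at least $3$, and it suffices to treat one of them. If $\zeta_\lambda,\zeta'_\lambda$ are within distance $1$ of $\lambda$, the same estimate gives
$$\prod_{\mu\ne\lambda}|\varphi_{\zeta'_\mu}(\zeta_\lambda)|\ge\kappa,\qquad \kappa=\kappa(A)>0. \tag{1}$$
Let $\mathcal X_s$ consist of the functions $\sum c_\lambda(1-|\zeta_\lambda|^2)/(z-\zeta_\lambda)$ with $|c_\lambda|\le1$ and $\zeta_\lambda$ within distance $s$ of $\lambda$.

*Claim.* If $g\in\mathcal X_s$, $t>0$ and $s+t\le1$, some $g'\in\kappa^{-2}\mathcal X_{s+t}$ satisfies $\|g-\overline{g'}\|\le4/(\kappa t)$.

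Put $T=2/(\kappa t)$. Following [7], we seek $\zeta'_\lambda$ within distance $t$ of $\zeta_\lambda$ such that $W=T\prod_\lambda\varphi_{\zeta'_\lambda}/\varphi_{\zeta_\lambda}$ satisfies $P_-W=g$. This means
$$\varphi_{\zeta'_\lambda}(\zeta_\lambda)=u_\lambda(\zeta'):=\frac{c_\lambda}{T}\prod_{\mu\ne\lambda}\frac{\varphi_{\zeta_\mu}(\zeta_\lambda)}{\varphi_{\zeta'_\mu}(\zeta_\lambda)}.$$
By (1), $|u_\lambda|\le t/2$. The equation $\varphi_a(\zeta)=u$ is the real-linear equation $a-u\zeta\bar a=\zeta-u$. Its unique solution is continuous in $u$, and lies within distance $t$ of $\zeta$ when $|u|\le t/2$. Brouwer's theorem therefore provides $\zeta'$.

On $\mathbb T$ we have $\overline W=T^2/W$. The coefficients of $g'=-P_-(T^2/W)$ have modulus at most $T|u_\lambda|/\kappa\le\kappa^{-2}$. Finally, $g-\overline{g'}$ equals $W$ minus its mean, so its norm is at most $2T$. This proves the claim.

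Fix a small $\eta>0$. After splitting $\Lambda$ into $O_\eta(1)$ parts, we may assume $|B(\lambda)-\alpha|\le\eta/2$ for a single $\alpha$ with $|\alpha|\le1/2$. Then $|B-\alpha|\le\eta$ within distance $\eta/4$ of $\Lambda$. Put $d(s)=\sup_{g\in\mathcal X_s}\operatorname{dist}(g,\mathcal P)$, and let $s+2t\le\eta/4$.

On $\mathbb T$, the space $\mathcal P$ contains every function $(1-B(\zeta)\overline B)/(z-\zeta)$ with $\zeta\in\mathbb D$. It is also invariant under the isometry $k\mapsto\overline B\,\overline k$. For $g,g'$ as in the claim, we obtain
$$(1-\alpha\overline B)g-\overline Bg_1\in\mathcal P,\qquad(\overline B-\bar\alpha)\overline{g'}-\overline{g_2}\in\mathcal P,$$
with $g_1,g_2\in\eta\kappa^{-2}\mathcal X_{s+t}$. Adding $\alpha$ times the second relation to the first gives
$$(1-|\alpha|^2)g+\alpha(\overline B-\bar\alpha)(\overline{g'}-g)-\overline Bg_1-\alpha\overline{g_2}\in\mathcal P.$$
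Now $\operatorname{dist}(\overline Bg_1,\mathcal P)=\operatorname{dist}(\overline{g_1},\mathcal P)$. Applying the claim to $g_1$ and $g_2$ yields
$$d(s)\le C/t+C\eta\,d(s+2t),\qquad C=C(\kappa)\ge1.$$
Choose $\eta=1/(4C)$ and iterate with $t_j=2^{-j-4}\eta$, $j\ge0$. Since $d\le2\#\Lambda$, we get $d(0)\le\sum_j4^{-j}C/t_j=O_A(1)$. □

We next decompose the disc. Fix a rational $\delta>0$ below a small absolute constant, and put $\tau=\delta^2/N^2$ and $\sigma=\delta^4/N^3$. Let $Z$ consist of $0$ and, for each pole $\lambda$ of $f$, a Gaussian rational within $(1-|\lambda|)/2$ of $\lambda$. Polynomial zeros can be approximated in polynomial time [17]. Root separation for $f_0f_0^\sharp$ gives $1-|\lambda|\ge2^{-\mathrm{poly}}$. Define
$$\Delta(z)=\operatorname{dist}(z,Z),\qquad\ell(z)=1-|z|+\sigma\Delta(z).$$
Every $x\in\mathbb T$ has distance at least $2\Delta(x)/3$ from the poles of $f$ and from their reflections in $\mathbb T$.

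For a half-open arc $J$, let $|J|$ be its length, normalized by $|\mathbb T|=1$. Put
$$Q(J)=\{\rho x:\ x\in J,\ 1-|J|\le\rho\le1\},\qquad N(J)=\#(Z\cap Q(J)).$$
By the weak-type maximal inequality, the middle third of $J$ contains a point $p$ with
$$\#\big(Z\cap Q(J)\cap D(p,\rho)\big)\lesssim N(J)\rho/|J|\qquad\forall\rho>0. \tag{2}$$
Such a point has $\Delta(p)\gtrsim|J|/N$. Hence one can be found on a grid of $O(N)$ points.

Open $\mathbb T$ at a point satisfying (2) for $J=\mathbb T$. Then split arcs recursively at such middle-third points, stopping when $|J|\le\sigma\operatorname{dist}(J,Z)$. This gives a binary tree, whose leaves we call *terminal*. We denote the children of a node $J$ by $J',J''$. Its *cell* is $C_J=Q(J)\setminus(Q(J')\cup Q(J''))$, or $C_J=Q(J)$ if $J$ is terminal. The construction has the following properties.

- On $\overline{C_J}$ we have $\ell\approx|J|$, and also $1-|z|\approx|J|$ if $J$ is nonterminal. So each cell touches $O(1)$ cells, all of comparable size.
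- Each dyadic length occurs for $O(N/\sigma)$ nodes, and $|J|\ge2^{-\mathrm{poly}}$. So the tree has polynomial size.

Fix a polynomially bounded $S=2^L$ that exceeds the number of nodes and a sufficiently large multiple, depending on $\delta$, of $N/\sigma$. Every endpoint $p$ of a node $J$ then satisfies $\ell(p)\ge|J|/S$. Consequently:

- Only $O(L)$ cells touch the boundary of $Q(J)$ relative to $\overline{\mathbb D}$, and their sizes sum to $O(|J|)$.

A family $\mathcal A$ of nodes, or of their cells, is *$A$-Carleson* if $\sum_{I\in\mathcal A,\,I\subseteq J}|I|\le A|J|$ for every node $J$. The terminal nodes are $1$-Carleson. Suppose that $\nu_J$, $J\in\mathcal A$, are measures on $\overline{C_J}$, supported where $1-|w|\gtrsim|J|$, with $\|\nu_J\|\le|J|$. Grouping them under maximal nodes of size $O(\rho)$ gives
$$\sum_J|\nu_J|(D(x,\rho))\lesssim A\rho\qquad(x\in\mathbb T). \tag{3}$$

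Each nonterminal cell consists of two polar rectangles. Subdivide them dyadically into $O(\eta^{-2})$ rectangles, fine enough that analytic functions bounded by $2$ oscillate by at most $\eta/8$ on each. These rectangles, together with the terminal cells, are the *$\eta$-tiles*. Smaller $\eta$ gives a refinement. Let $V_\eta$ be the set of points of $(\eta/100)\mathbb Z[i]^k$ of norm at most $2$, where $k=1$ or $2$.

**Lemma 2.4** *Let $\eta\le1/20$. Let $u:\overline{\mathbb D}\to\mathbb C^k$ be analytic, with $|u|\le3/2$ and oscillation at most $\eta/8$ on each terminal cell. Then there is a $V_\eta$-valued $v$, constant on $\eta$-tiles, with $|u-v|\le\eta$, such that the cells whose closures meet a jump of $v$ are $A(\eta)$-Carleson. The constant $A(\eta)$ depends only on $\eta$.*

*Proof* Call these cells active. Among all tilewise constant $V_\eta$-valued $v$ with $|u-v|\le\eta$, choose one that minimizes the total size of the active cells. Fix $J$ and redefine $v$ in $Q(J)$ as follows.

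Take $\phi$ from Lemma 2.2 with accuracy $\eta/8$. For each nonterminal tile $a$, let $\phi_a$ be the mean of $\phi$ on $a$. Round $\phi_a$ to a common randomly translated grid of mesh $\eta/16$, and then to $V_\eta$ by a fixed rule. The error remains below $\eta$.

Adjacent tiles receive different values with probability $O(|\phi_a-\phi_{a'}|/\eta)$. By Poincaré's inequality and Lemma 2.2, the cells so activated have expected total size $O_\eta(|J|)$. The cells that touch the relative boundary of $Q(J)$, or a terminal cell in $Q(J)$, have total size $O(|J|)$. Minimality of $v$ now gives the assertion. □

## 3 Bounded Reformulation of (RCFP)

In this section we replace $(p,q)$ by a bounded analytic vector function.

**Lemma 3.1** *One can compute in polynomial time a rational $2\times2$ matrix $U$ over $\mathbb Q[i]$, with rows $\beta,\gamma$, such that:*

(a) *$U$ is unitary on $\mathbb T$, and $\det U$ is constant;*

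(b) *its entries have degree at most $2N$, with poles among those of $f$ and their reflections;*

(c) *$\beta$ and $f\beta-\gamma$ are analytic on $\overline{\mathbb D}$.*

*Proof* Put $B_f=f_0/f_0^\sharp$ and $\mathcal M=\{(b,B_f(fb-h)):b,h\in H^2\}$. By the Beurling–Lax theorem, $\mathcal M=\Theta H^2(\mathbb C^2)$, where $\Theta$ is rational and inner, $\Theta(1)=I$, and $\det\Theta/B_f$ is constant.

If $K$ is the reproducing kernel of $\mathcal M^\perp$, then $\Theta(z)=I-(1-z)K(z,1)$. Consider the space of pairs $(b_0,y_0)/f_0^\sharp$ with $\deg b_0,\deg y_0<N$. Within it, $\mathcal M^\perp$ is the orthogonal complement of the subspace given by $f_0\mid y_0f_0^\sharp-f_1b_0$. The Gram matrix of the monomial basis is obtained from a linear Stein equation with rational data. So $K$ is computed by exact linear algebra. Take $U=\operatorname{diag}(1,1/B_f)\Theta$. □

For an analytic or constant column vector $\psi$, define
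$$r[\psi]=f-\frac{\gamma\psi}{\beta\psi}=\frac{(f\beta-\gamma)\psi}{\beta\psi},\qquad R[\psi]=P_-r[\psi].$$
In $\overline{\mathbb D}$, the poles of $r[\psi]$ are among the zeros of $\beta\psi$. Moreover, $|\beta|\le1$ there, and
$$|r[\psi]-r[v]|=\frac{|\det(\psi,v)|}{|\beta\psi|\,|\beta v|}. \tag{4}$$
The size of $f$ does not appear in (4).

**Theorem 3.1** *Suppose $E_n(f)<1$. Then there is a rational $\psi$, analytic on $\overline{\mathbb D}$ and on the reflections of the closed terminal cells, such that:*

(a) *$\|\psi\|\le3/2$, and $\psi$ oscillates by $O(\delta^2)$ on the union of any terminal cell with its reflection;*

(b) *$|\beta\psi|=1+O(\delta^2)$ on $\mathbb T$, and $\beta\psi$ has at most $n$ zeros in $\mathbb D$;*

(c) *$\|f-f(\infty)-R[\psi]+c\|\le1+\delta$ for some constant $c$ with $|c|\le2$.*

*Proof* Take a feasible $p/q$, with $q=\prod_j(z-\lambda_j)$, such that $e=f-p/q$ satisfies $\|e\|\le1$. Then $|e(z)|\le1$ for $|z|\ge1$. Define
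$$\Phi(z)=z+\tau\Delta(z)\,z/\max(1,|z|).$$
Since $\Delta(z)\le|z|$, the map $\Phi-\mathrm{id}$ is $2\tau$-Lipschitz. Thus $\Phi$ is a homeomorphism of $\mathbb C$, and
$$\Phi(z)-\Phi(\zeta)=(z-\zeta)(1+O(\tau)).$$
For a rational $F$ of degree $O(N)$, form $F^\Phi$ by applying $\Phi^{-1}$ to its finite zeros and poles, keeping the leading coefficient. Then
$$F^\Phi(z)=F(\Phi(z))\,(1+O(N\tau)). \tag{5}$$

The matrix $G$ with rows $\beta$ and $f\beta-\gamma$ has constant determinant. Hence the finite poles of
$$V=G^{-1}(q,p)^\top=q\,U^{-1}(1,e)^\top$$
are reflections of poles of $f$. Put $\lambda_j'=\Phi^{-1}(\lambda_j)\in\mathbb D$ and
$$\psi=V^\Phi\Big/\prod_j(1-\overline{\lambda_j'}z),$$
where $V^\Phi$ is formed componentwise.

The map $\Phi$ moves $x\in\mathbb T$ radially outward by $\tau\Delta(x)$. It follows that the poles of $V^\Phi$ lie outside $\overline{\mathbb D}$, at distance $\gtrsim\Delta(x)$ from $x$, and that $|x-\lambda_j'|\ge\tau\Delta(x)/2$.

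By Lemma 2.1(b), $U(\Phi(x))=U(x)+O(N\tau)$. Together with (5), this gives
$$U\psi=B_1\,(1,e^\Phi)^\top+O(N\tau),\qquad|e^\Phi|\le1+O(N\tau)\qquad\text{on }\mathbb T,$$
where $B_1$ is the Blaschke product with zeros $\lambda'_j$. Rouché's theorem gives (b), and $\|\psi\|\le3/2$. By Lemma 2.1(b), the oscillation in (a) is $O(N\sigma/\tau)=O(\delta^2)$.

Finally, $e^\Phi$ is stable, and $f-r[\psi]-e^\Phi$ has degree $O(N)$ and norm $O(N\tau)$. Applying Lemma 2.1(a) gives (c) with $c=e^\Phi(\infty)$, because $N^2\tau=\delta^2$. □

## 4 Robust Necessary and Sufficient Optimality Conditions

A *labelling* assigns a vector $v_a\in V_\delta\subset\mathbb C^2$ to each $\delta$-tile $a$. It also declares each $(1/20)$-tile *good* or *bad*, and the $\delta$-tiles inherit this status. Fix a Gaussian rational point $z_a\in a$, and put $b_a=\beta(z_a)v_a$. Let $\Gamma$ be the positively oriented boundary of the union of the bad tiles. Let $A_0=A(1/20)$ be the absolute constant from Lemma 2.4.

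**Definition 4.1** A labelling is *admissible* if:

(i) $|b_a|\ge1/4$ on good tiles, $|b_a|\le2/5$ on bad tiles, and every terminal tile is good with $|b_a|\ge19/20$;

(ii) the cells whose closures meet $\Gamma$ are $(A_0+1)$-Carleson;

(iii) the closed polygon through the terminal values $b_a$, in cyclic order, avoids $0$ and has winding number at most $n$.

For an oriented curve $e$, write
$$\mathcal C_es(z)=\frac1{2\pi i}\int_e\frac{s(w)\,dw}{z-w}.$$
Put $r_a=f$ on terminal tiles and $r_a=r[v_a]$ on the other good tiles. By (i), $r_a$ is analytic on $\bar a$. Define
$$H=\sum_e\mathcal C_e(r_{\rm right}-r_{\rm left}),$$
where $e$ runs over the edges shared by two good tiles. The densities in $H$ are $O(1)$, by (4) and because Lemma 2.1(b) bounds $U$ on terminal cells. They vanish between two terminal tiles, and between nonterminal tiles with equal vectors.

**Definition 4.2** A *certificate of tolerance $t$* consists of an admissible labelling, a function $\psi$ analytic on $\overline{\mathbb D}$, a density $s$ on $\Gamma$ with $|s|\le100\delta$, and a constant $c$, such that
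$$|\psi-v_a|\le t\ \text{ on each }\bar a,\qquad\|c+H-\mathcal C_\Gamma s\|\le1+t. \tag{6}$$

**Lemma 4.1** *Suppose that* (i) *holds, that $\psi$ is analytic on $\overline{\mathbb D}$, and that $|\psi-v_a|\le t\le10\delta$ on each $\bar a$. Let $B$ be the Blaschke product of the zeros of $b=\beta\psi$ in $\mathbb D$. Then the polygon in* (iii) *avoids $0$ and has winding number $\deg B$. Moreover, $|B|\le1/2$ on $\Gamma$, and*
$$f-f(\infty)-R[\psi]=H-\mathcal C_\Gamma s_\psi\ \text{ on }\mathbb T,\qquad\text{where }|s_\psi|\le35t. \tag{7}$$

*Proof* On $\bar a$, both $b$ and $\beta v_a$ are within $O(\delta)\le1/100$ of $b_a$. The argument principle gives the first assertion.

On good tiles $|b|,|\beta v_a|\ge0.24$, on bad tiles $|b|\le0.41$, and on $\mathbb T$ we have $|b|\ge0.94$. Since $b/B$ has no zeros, $|B|\le0.41/0.94<1/2$ on $\Gamma$.

All zeros of $b$ lie in the bad region, so $R[\psi]=\mathcal C_\Gamma r[\psi]$ for $|z|>1$. Summing the identities $\mathcal C_{\partial a}r_a=0$ over the good tiles gives
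$$f-f(\infty)=H+\mathcal C_\Gamma r_a,$$
where on $\Gamma$ we take the value $r_a$ from the good side. Thus (7) holds with $s_\psi=r[\psi]-r_a$. By (4), $|s_\psi|\le2t/0.24^2\le35t$. □

We first give the necessary condition.

**Theorem 4.1** *If $E_n(f)<1$, there is a certificate of tolerance $\delta$, with $\psi$ and $c$ as in Theorem 3.1. In it, the cells meeting $\Gamma$ are $A_0$-Carleson, and those meeting a jump of $v$ are $A(\delta)$-Carleson.*

*Proof* Apply Lemma 2.4 to $\psi$ with $\eta=\delta$ to obtain the vectors $v_a$. Apply it to $\beta\psi$ with $\eta=1/20$, and call a tile good if the resulting value has modulus at least $1/3$. Then (i) and (ii) hold. Lemma 4.1 and Theorem 3.1 give (iii), and (6) with $s=s_\psi$. □

The condition is also sufficient, with the same degree bound.

**Theorem 4.2** *Given a certificate of tolerance $10\delta$, let $q$ be the monic polynomial whose zeros are those of $\beta\psi$ in $\mathbb D$. Then $\deg q\le n$, and there is $p$ with $\deg p\le\deg q$ and*
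$$\|f-p/q\|\le1+C\delta,$$
*where $C$ is absolute.*

*Proof* Lemma 4.1 gives $\deg q\le n$ and
$$f-f(\infty)-R[\psi]+c=(c+H-\mathcal C_\Gamma s)+\mathcal C_\Gamma(s-s_\psi).$$
The first term on the right has norm at most $1+10\delta$. The function $R[\psi]$ and the constants belong to the space $\mathcal P$ of Lemma 2.3. It remains to approximate the second term from $\mathcal P$.

Partition $\Gamma$ among the nonterminal cells whose closures meet it. Since $\Gamma$ consists of edges of $(1/20)$-tiles, the piece belonging to $J$ has length $O(|J|)$, uniformly in $\delta$. The measure $(s-s_\psi)\,dw$ has variation $O(\delta|J|)$ on that piece.

This measure is therefore an average of measures having one atom of mass $O(\delta|J|)$ on each piece. By (ii), (3) and Lemma 4.1, Lemma 2.3 applies to each of them, with an absolute constant $A$. Convexity of the distance gives $\operatorname{dist}(\mathcal C_\Gamma(s-s_\psi),\mathcal P)\lesssim\delta$. □

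**Remark 4.1** Unlike the stationarity conditions in [5,14], these conditions concern the global optimal value. Unlike Ruttan's condition [18], they apply whether or not there is a duality gap. In exchange, they determine the value only up to a factor $1+O(\delta)$.

## 5 The Approximation Scheme

We now show how to find a certificate. Put
$$F(z)=\Big(\psi(z),\ \overline{(c+H-\mathcal C_\Gamma s)(1/\bar z)}\Big)\in\mathbb C^3,\qquad\mathcal K\nu(z)=\int\frac{z\,d\nu(w)}{1-\bar wz}.$$
Conditions (6) are pointwise convex constraints on $F$.

Consider the certificate of Theorem 4.1. Let $\Sigma$ be the boundary of the union of the nonterminal cells, and represent $\psi$ by Cauchy's formula on the reflection of $\Sigma$. Assign every edge to one adjacent cell, choosing a terminal cell when possible. We obtain
$$F=F(0)+\sum_J\mathcal K\nu_J,\qquad|F(0)|\le4. \tag{8}$$
The first two components of $\nu_J$ have bounded density on the part of $\Sigma$ assigned to $J$. The third is determined by $s$ and by the labels on the cells touching $C_J$.

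Thus $\|\nu_J\|=O_\delta(|J|)$, and $\nu_J$ is supported where $1-|w|\gtrsim|J|$. By Theorem 4.1, estimate (3) holds with $A=O_\delta(1)$. Define, on $\overline{\mathbb D}$,
$$g_J=\sum_{I\subseteq J}\mathcal K\nu_I-\mathbf 1_{Q(J)}F.$$
Terms involving children are omitted below when $J$ is terminal. We have
$$g_J-g_{J'}-g_{J''}=\mathcal K\nu_J-\mathbf 1_{C_J}F,\qquad g_{\mathbb T}=-F(0). \tag{9}$$

Our aim is to encode each $g_J$ in $O_\delta(L)$ bits while keeping the total error in (9) small. This needs two counting estimates.

A *cut* is a pair $(p,I)$, where $I$ is maximal among the nodes other than $\mathbb T$ that have $p$ as an endpoint. Fix a small absolute constant $c_0$. For $x\in\overline{\mathbb D}$, put
$$k_{p,I}(x)=\min\{L,\lfloor\log_2(|I|/|x-p|)\rfloor\}\quad\text{if }|x-p|\le c_0|I|,$$
and $k_{p,I}(x)=0$ otherwise.

Fix Gaussian rational points $o_J\in C_J$, and put $d_J(x)=|J|+|x-o_J|$. Suppose that, for some $z_J\in Z$, the disc $D(z_J,|J|S^{-5})$ contains more than half of $Z\cap D(o_J,|J|S^4)$. Then we fix one such $z_J$ and put $D_J=D(z_J,3|J|S^{-5})$. Otherwise we put $D_J=\emptyset$.

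**Lemma 5.1** *There is an absolute $C_1$ such that, for all $x\in\overline{\mathbb D}$,*
$$\text{(a)}\ \ \sum_{(p,I)}k_{p,I}(x)\le C_1L,\qquad\qquad\text{(b)}\ \ \sum_{J:\ x\notin D_J}\frac{|J|}{d_J(x)}\le C_1L^3.$$

*Proof* (a) The cuts made in the root contribute at most $4L$. The other relevant cuts come in pairs, from nodes $J_i$ whose splitting point $p_i$ satisfies $|x-p_i|\le c_0|J_i|$. For these nodes $x\in Q(J_i)$, so we may order them as $J_1\supset J_2\supset\cdots$. It suffices to bound $\sum k_i$, where $k_i=\min\{L,\log_2(|J_i|/|x-p_i|)\}$.

The point $p_i$ is not interior to $J_{i+1}$, whereas $x$ is close to the middle third of $J_{i+1}$. Hence $|J_{i+1}|\lesssim|x-p_i|$, and $Q(J_{i+1})\subset D(p_i,C2^{-k_i}|J_i|)$. For small $c_0$, this and (2) give
$$|J_{i+1}|\le2^{-k_i/2}|J_i|,\qquad N(J_{i+1})\le2^{-k_i/2}N(J_i).$$
The indices with $N(J_{i+1})\ge1$ therefore contribute at most $2\log_2(N+1)$.

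If $i_0$ is the first index with $N(J_{i_0})=0$, then $\Delta(x)\gtrsim|J_{i_0}|$. So $|J_i|\gtrsim\ell(x)\gtrsim\sigma|J_{i_0}|$ for all $i$. The indices from $i_0$ on, except the last, thus contribute $O(\log(1/\sigma))$. At most two indices remain, and each contributes at most $L$.

(b) The nodes with $|J|<d_J(x)S^{-3}$ contribute at most $S^{-2}$. Group the others by the dyadic $\rho$ with $\rho\le d_J(x)<2\rho$. Each group contains $O(L)$ dyadic sizes. Arcs of comparable size have bounded overlap, so each group contributes $O(L)$. Also $\rho\gtrsim\ell(x)\ge\sigma\Delta(x)$.

Let $m(t)=\#(Z\cap D(x,t))$, and call $\rho$ *quiet* if $m(\rho S^{-9})>m(\rho S^9)/2$. For $J$ in a quiet group,
$$D(x,\rho S^{-9})\subset D(o_J,|J|S^4)\subset D(x,\rho S^9),\qquad\rho S^{-9}\le|J|S^{-6}.$$
So $z_J$ exists. Since two majorities intersect, $x\in D_J$, and quiet groups contribute nothing.

If $\rho$ is not quiet, then either $\rho<S^9\Delta(x)$, or $m$ is positive at $\rho S^{-9}$ and at least doubles before $\rho S^9$. The first case covers $O(L)$ relevant scales. The second covers $O(L\log(N+1))=O(L^2)$ scales. □

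**Lemma 5.2** *There are explicit families $\mathcal N_J$ ($J\ne\mathbb T$) of $S^{O_\delta(1)}$ functions, and explicit functions $\epsilon_J\ge0$ with $\sum_J\epsilon_J\le4\delta$. They depend only on $Z$, the tree, $S$ and $\delta$, and have the following property. There exist $\hat g_J\in\mathcal N_J$ such that, with $\hat g_{\mathbb T}=-F(0)$,*
$$|\hat g_J-\hat g_{J'}-\hat g_{J''}-\mathcal K\nu_J+\mathbf 1_{C_J}F|\le\epsilon_J\qquad\text{for all }J. \tag{10}$$

*Proof* We proceed in four steps.

*Step 1: regularity.* Outside $Q(J)$, the function $g_J$ is the potential of the measures $\nu_I$ with $I\subseteq J$. Inside, it is a constant minus the potential of the other measures. Let $\partial J$ be the pair of endpoints of $J$. In both cases, the relevant source points $w$ satisfy
$$|1-\bar wz|\gtrsim\rho_J(z):=\max\{\operatorname{dist}(z,\partial J),\,|J|/S\}.$$
The first bound holds because $z$ and $w$ are on opposite sides of the boundary of $Q(J)$. The second then follows from $|1-\bar wz|\gtrsim\ell(z)$ and $\ell\ge|J|/S$ on $\partial J$.

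By (3), $\int|1-\bar wz|^{-2}\,d|\nu|=O_\delta(1/\rho_J(z))$ over these sources. So each of the two branches of $g_J$ extends analytically to a disc of radius $\approx\rho_J(z)$ about $z$, with derivative $O_\delta(1/\rho_J(z))$. By Cauchy–Schwarz, the values at two points $z,z'$ of the same branch differ by $O_\delta\big(|z-z'|/\sqrt{\rho_J(z)\rho_J(z')}\big)$. Also $|g_J|=O_\delta(S)$.

We use the following coding rule. Suppose a function is analytic on a disc of radius $2\rho$, with derivative $O_\delta(1/\rho)$, and its central value is known up to $O_\delta(1)$. Truncating and rounding its Taylor series specifies it within $\theta$ on the concentric disc of radius $\rho$, in $O_\delta(\log^2(2/\theta))$ bits. An unknown central value of size $O_\delta(S)$ costs $O_\delta(L)$ more bits.

*Step 2: one coarse code for each cut.* For a cut $(p,I)$, we construct $G_{p,I}$ on $\overline{\mathbb D}\cap D(p,c_0|I|)$ with
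$$|G_{p,I}-g_I|\le\frac{\delta\,k_{p,I}}{C_1L}. \tag{11}$$
For each branch, the set $\{k_{p,I}=k\}$ is covered by $O(1)$ discs to which the coding rule applies. Central values at consecutive $k$ differ by $O_\delta(1)$. The number of bits is therefore
$$O_\delta(L)+\sum_{k=1}^LO_\delta\Big(\log^2\frac{2C_1L}{\delta k}\Big)=O_\delta(L).$$

Let $\iota_J^{p,I}$ be the indicator of $D(p,c_0|J|)$ if $J\subseteq I$ and $p\in\partial J$, and let it be zero otherwise. Put
$$\tilde g_J=g_J+\sum_{(p,I)}\iota_J^{p,I}\,(G_{p,I}-g_I).$$
At most two terms of this sum are nonzero. The functions $\tilde g_J$ satisfy (9) up to the error
$$e_J=\sum_{(p,I)}\big|\iota_J^{p,I}-\iota_{J'}^{p,I}-\iota_{J''}^{p,I}\big|\,\frac{\delta\,k_{p,I}}{C_1L}.$$
For a fixed cut, the discs are nested along a chain of nodes. Hence the absolute values sum over $J$ to at most $2$. By Lemma 5.1(a), $\sum_Je_J\le2\delta$.

*Step 3: a fine code for each node.* Put $\theta=\delta/(2C_1L^3)$. The code of $J$ contains the coarse codes of its two cuts. On $D(p,c_0|J|)$, the difference $\tilde g_J-G_{p,I}=g_J-g_I$ is a potential of sources at distance $\gtrsim|J|$ from $p$. It is analytic at scale $|J|$, with derivative $O_\delta(1/|J|)$.

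Take an absolute $C$ with $Q(J)\subset D(o_J,C|J|/2)$. On the rest of $D(o_J,C|J|)$, both branches of $\tilde g_J=g_J$ have the same regularity. We code all these functions with accuracy a small absolute multiple of $\theta$, using $O(1)$ discs.

Outside $D(o_J,C|J|)$ we use the expansion
$$\frac z{1-\bar wz}=\sum_{j\ge0}\frac{z^{j+1}(\bar w-\bar o_J)^j}{(1-\bar o_Jz)^{j+1}},$$
whose ratio has modulus at most $1/2$. Rounding the first $O_\delta(\log(1/\theta))$ moments gives accuracy $\theta|J|/d_J$. This step adds $O_\delta(L+\log^2L)$ bits.

*Step 4: the exceptional disc.* On $D_J$, each of the $O(1)$ functions coded in Step 3 oscillates by $O_\delta(S^{-5})$. There we replace its approximation by a constant accurate to $\delta/(2S)$, at a cost of $O_\delta(L)$ bits. The decoded function $\hat g_J$ satisfies
$$|\hat g_J-\tilde g_J|\le t_J:=\frac\delta{2S}+\theta\,\frac{|J|}{d_J}\,(1-\mathbf 1_{D_J}).$$
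By Lemma 5.1(b), $\sum_Jt_J\le\delta$. Let $\mathcal N_J$ consist of the functions decoded from all codes of this length, and put $\epsilon_J=e_J+t_J+t_{J'}+t_{J''}$. □

**Theorem 5.1** *For each sufficiently small fixed $\delta$, a deterministic polynomial-time algorithm either returns a certificate of tolerance $10\delta$ with $\psi$ rational over $\mathbb Q[i]$, or correctly reports that $E_n(f)\ge1$.*

*Proof* We first discretize. Divide the edges assigned to $J$ into pieces of length at most $|J|S^{-3}$. On each piece, replace $s$ by its mean, and concentrate the first two components of $\nu_J$ at a Gaussian rational point within $|J|S^{-3}$ of the piece. This changes $\mathcal K\nu_J$ by $O_\delta(S^{-3})$.

Choose a polynomial-size set $X$ of test points that is $|J|S^{-3}$-dense in each tile of $C_J$, and in $J$ itself when $J$ is terminal. Any function of the form (8) with $\|\nu_J\|=O_\delta(|J|)$ has derivative $O_\delta(S/\ell)$. So constraints checked on $X$ hold everywhere with a loss of at most $\delta$.

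A *state* of a node $J$ consists of:

1. labels on the cells that touch the relative boundary of $Q(J)$;
2. a function $\hat g_J\in\mathcal N_J$, if $J\neq\mathbb T$;
3. a multiple $m_J$ of $|J|/S$ in $[0,(A_0+1)|J|]$;
4. an integer $i_J$ with $|i_J|\le S$.

Item 1 involves $O(L)$ cells with $O_\delta(1)$ labellings each. So there are $S^{O_\delta(1)}$ states.

A *transition* at $J$ specifies states of $J$ and of its children, and labels on $C_J$ and the cells touching it. It is allowed when the following conditions hold.

- The labels agree wherever they overlap, and (i) holds on $C_J$.
- We have $m_J\ge m_{J'}+m_{J''}$, with $|J|$ added on the right if $\overline{C_J}$ meets $\Gamma$.
- If $J$ is nonterminal, $i_J=i_{J'}+i_{J''}$. If $J$ is terminal, the side of the polygon leading from it to the next terminal tile avoids $0$, and $i_J$ is its signed number of crossings of a fixed ray. At the root, $i_{\mathbb T}\le n$.
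- There are a discretized $\nu_J$, and values $F_J(x)$ for $x\in X\cap C_J$ that obey the pointwise constraints (6) with $t=\delta$, such that
$$|\hat g_J-\hat g_{J'}-\hat g_{J''}-\mathcal K\nu_J+\mathbf 1_{C_J}F_J|\le\epsilon_J+\delta/S\quad\text{on }X. \tag{12}$$

In the last condition, the labels fix the part of $\nu_J$ that comes from $H$. The unknowns are $F_J$, the values of $s$ with $|s|\le100\delta$, and the masses on $\Sigma$, whose total variation is restricted to $O(|J|)$ as in (8). At the root, $\hat g_{\mathbb T}$ is a further unknown constant of norm at most $4$.

This is a bounded convex feasibility problem of polynomial size. Its data are needed only to inverse-polynomial accuracy, which Riemann sums provide. The radii of the auxiliary discs also need only be evaluated approximately. The ellipsoid method [11] either proves infeasibility or finds a rational solution with additional error $\delta/S$ in (12). We accept the transition in the latter case.

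Dynamic programming from the leaves finds compatible transitions at all nodes whenever they exist. If $E_n(f)<1$, they exist by Theorem 4.1 and Lemma 5.2. Here, rounding the Carleson sums upward adds at most $\sum_{I\subseteq J}|I|/S\le|J|$ to $m_J$.

Conversely, suppose that compatible transitions are found. The nodes whose transitions mention a given cell form a connected subtree, so the labels define one labelling. It is admissible by the first three conditions. Put $F=-\hat g_{\mathbb T}+\sum_J\mathcal K\nu_J$. Summing (12) over all nodes, with the numerical errors included, gives
$$|F-F_J|\le6\delta\quad\text{on }X\cap C_J.$$
So (6) holds everywhere with $t=10\delta$. □

We can now prove the main result.

**Theorem 5.2** *For every $\varepsilon>0$ there is a deterministic polynomial-time algorithm with the following property. Given a stable scalar rational $f$ with coefficients in $\mathbb Q[i]$ and an integer $n\ge0$, it returns a stable rational $r$ with*
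$$\deg r\le n,\qquad\|f-r\|\le(1+\varepsilon)E_n(f).$$
*If $f$ has coefficients in $\mathbb Q$, the same holds with real $r$ and with $E_n^{\mathbb R}(f)$ in place of $E_n(f)$.*

*Proof* If $n\ge N$, return $f$. Otherwise, the $N\times N$ Hankel matrix of $f$ is nonsingular and has entries of polynomial length, whereas that of a feasible $r$ is singular. The norm of their difference is at most $\|f-r\|$. Hence $2^{-\mathrm{poly}}\le E_n(f)\le\|f\|\le2^{\mathrm{poly}}$.

Apply Theorem 5.1 to $f/t$ for the polynomially many values $t=(1+\delta)^j$ that cover this range. The least successful $t$ is at most $(1+\delta)E_n(f)$. By Theorem 4.2, the corresponding $q$ admits a numerator $p$ with $\|f-p/q\|\le(1+C\delta)t$.

The zeros of $q$ are those in $\mathbb D$ of an explicit rational function, and they lie in nonterminal cells. So their distances from $\mathbb T$, and $\min_{\mathbb T}|q|$, are at least $2^{-\mathrm{poly}}$. The coefficients of $p$ are at most $2^{\mathrm{poly}}$.

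Approximating these zeros to polynomially many bits [17] gives $\tilde q$, with all zeros in $\mathbb D$, such that $\|p/q-p/\tilde q\|\le\delta t$. Minimize the convex function $p\mapsto\|f-p/\tilde q\|$ to accuracy $\delta t$ by the ellipsoid method, evaluating it by univariate root isolation. The result has error at most $(1+O(\delta))E_n(f)$. Take $\delta$ to be a small multiple of $\varepsilon$.

For the real case, choose $Z$ symmetric under conjugation. Then $U$ is real and $\Phi$ commutes with conjugation. So a real approximant yields real $\psi$ and $c$ in Theorem 3.1.

Keep the cells, tiles and labels only in the closed upper half-disc $\mathbb D_+$, and extend them by reflection, conjugating the values. Impose (ii) on the upper half of $\Gamma$, and count each side of the polygon together with its mirror image. New jumps occur only on the real diameter, and the cells meeting it are $O(1)$-Carleson. Section 4 therefore applies, with $A(\delta)$ increased by an absolute constant.

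In Section 5, use sources and test points in $\mathbb D_+$, halve the sources on the diameter, and take $F(0)$ real. Replace $\mathcal K\nu$ by
$$\int\frac{z\,d\nu(w)}{1-\bar wz}+\int\frac{z\,d\bar\nu(w)}{1-wz}.$$
For $z,w\in\mathbb D_+$,
$$|1-wz|^2-|1-\bar wz|^2=4\operatorname{Im}w\operatorname{Im}z\ge0,$$
so all the kernel estimates remain valid.

In Step 2 of Lemma 5.2, each branch now has $O(1)$ components, and we code one initial value for each. In Step 3, we expand the two kernels about a point of $Q(J)\cap\mathbb D_+$ and about its conjugate, respectively. The algorithm returns a real $\psi$, so $q$ is real. Choose $\tilde q$ real and take the real parts of the coefficients of $p$. This does not increase the error. □

**Remark 5.1** The error in Theorem 5.2 is measured relative to the optimum, however small this is compared with $\|f\|$. The poles of $f$ may be multiple or exponentially close to $\mathbb T$. The ratio is independent of $n$, in contrast to [16].

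## 6 Conclusions

We obtained robust optimality conditions for (RCFP) that are necessary, and sufficient up to an arbitrarily small relative error. They can be satisfied by dynamic programming. Thus scalar $H^\infty$ model reduction at a prescribed order, with real or complex coefficients, has a polynomial-time approximation scheme, although the exact problem is NP-hard [22].

The result concerns complexity. The exponent of the running time grows as $\varepsilon\to0$, and we make no claim of practical efficiency. We do not know whether the exponent can be made independent of $\varepsilon$. Frequency weights and matrix-valued functions of prescribed McMillan degree are not treated here.

## References

1. Adamjan, V.M., Arov, D.Z., Krein, M.G.: Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. Math. USSR-Sb. **15**, 31–73 (1971)
2. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM **45**, 753–782 (1998)
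3. Ball, J.A., Gohberg, I., Rodman, L.: Interpolation of Rational Matrix Functions. Birkhäuser, Basel (1990)
4. Carleson, L.: Interpolations by bounded analytic functions and the corona problem. Ann. Math. **76**, 547–559 (1962)
5. Chen, J., Al-Homidan, S., Ansari, Q.H., Li, J., Lv, Y.: Robust necessary optimality conditions for nondifferentiable complex fractional programming with uncertain data. J. Optim. Theory Appl. **189**, 221–243 (2021)
6. Crouzeix, J.P., Ferland, J.A., Schaible, S.: An algorithm for generalized fractional programs. J. Optim. Theory Appl. **47**, 35–49 (1985)
7. Earl, J.P.: On the interpolation of bounded sequences by bounded functions. J. London Math. Soc. (2) **2**, 544–548 (1970)
8. Garnett, J.B.: Bounded Analytic Functions, revised 1st edn. Springer, New York (2007)
9. Glover, K.: All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. Int. J. Control **39**, 1115–1193 (1984)
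10. Greengard, L., Rokhlin, V.: A fast algorithm for particle simulations. J. Comput. Phys. **73**, 325–348 (1987)
11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
12. Gutknecht, M.H., Trefethen, L.N.: Nonuniqueness of best rational Chebyshev approximations on the unit disk. J. Approx. Theory **39**, 275–288 (1983)
13. Kisfaludi-Bak, S.: Hyperbolic intersection graphs and (quasi)-polynomial time. In: Proc. ACM–SIAM Symposium on Discrete Algorithms (2020)
14. Lai, H.C., Huang, T.Y.: Optimality conditions for a nondifferentiable minimax fractional programming with complex variables. J. Math. Anal. Appl. **359**, 229–239 (2009)
15. Levinson, N.: Linear programming in complex space. J. Math. Anal. Appl. **14**, 44–62 (1966)
16. Megretski, A.: H-infinity model reduction with guaranteed suboptimality bound. In: Proc. American Control Conference (2006)
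17. Pan, V.Y.: Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. J. Symb. Comput. **33**, 701–733 (2002)
18. Ruttan, A.: A characterization of best complex rational approximants in a fundamental case. Constr. Approx. **1**, 287–296 (1985)
19. Swarup, K., Sharma, J.C.: Programming with linear fractional functionals in complex spaces. Cahiers Centre Études Rech. Opér. **12**, 103–109 (1970)
20. Zhang, L.-H.: Optimality conditions for rational minimax approximations: bridging Ruttan's criteria to dual-based methods. arXiv:2602.07862 (2026)
21. Zhang, L.-H., Yang, L., Yang, W.H., Zhang, Y.-N.: A convex dual problem for the rational minimax approximation and Lawson's iteration. Math. Comp. **94**, 2457–2494 (2025)
22. Scalar $H_\infty$ rational approximation is NP-hard. Preprint, arXiv:2612.46146
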